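# The Cost of an Unknown Baseline Hazard in the Functional Cox Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rate theory for the functional Cox model assumes that every subject has a chance, bounded away from zero, of being followed to the end of the study. Neither the censoring nor the unknown baseline hazard then affects the optimal rate. We determine what happens without this assumption. The governing quantity is the share $\omega$ of the failures occurring during the study that are observed. At the null, we prove that the determinant of the partial likelihood information is at least $\omega$ times the determinant of the information with a baseline known up to scale. This holds for any number of covariates and any conditionally independent censoring, and a sharp version holds away from the null. With $N$ expected observed failures and eigenvalue decay $k^{-2r}$, the minimax squared error per failure is of order $N^{-2r/(2r+1)}+\min\{1,(N\omega)^{-1}\}$. The second term disappears when the baseline is known. The penalized partial likelihood estimator can miss this rate by a power of $N$, for all smoothing parameters at once. An estimator based on kernel balancing of risk sets attains it.

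## 1. Introduction

The functional Cox model (Chen et al., 2011) extends the model of Cox (1972) to a covariate $W=(Z,X)$, where $Z\in\mathbb R^p$ and $X$ is a random curve on $[0,1]$. The failure time $T^u$ has hazard
$$h(t\mid W)=h_0(t)e^{\eta_{\alpha_0}(W)},\qquad \eta_\alpha(W)=\theta'Z+\int_0^1X(s)\beta(s)\,ds,$$
where $\alpha=(\theta,\beta)$ and $h_0$ is unspecified. The function $\beta$ lies in an infinite-dimensional reproducing kernel Hilbert space $\mathcal H(K)$ with continuous kernel $K$. Given a censoring time $T^c$, the data are $n$ independent copies of $(T,\Delta,W)$, with $T=T^u\wedge T^c$ and $\Delta=1\{T^u\le T^c\}$.

Qu, Wang and Wang (2016) measure error on the subjects who are seen to fail. We use their loss, with the centering written explicitly:
$$d^2(\alpha,\alpha_0)=\min_{c\in\mathbb R}\mathbb E\big[\Delta\{\eta_\alpha(W)-\eta_{\alpha_0}(W)-c\}^2\big].$$
They obtain the optimal rate $n^{-r/(2r+1)}$ when the eigenvalues of $K^{1/2}C_\Delta K^{1/2}$ decay like $k^{-2r}$. Here $C_\Delta$ is the covariance kernel of $\Delta X$, with $X$ centered so that $\mathbb E\Delta X=0$. Their lower bound treats $h_0$ as known, and their penalized partial likelihood estimator attains it.

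Censoring enters this rate through $C_\Delta$. However, their condition (A3) bounds both $\mathbb P(\Delta=1\mid W)$ and the conditional probability of complete follow-up below by some $\varepsilon>0$. Then $d^2$ lies between $\varepsilon\operatorname{Var}\eta_{\alpha-\alpha_0}(W)$ and $\operatorname{Var}\eta_{\alpha-\alpha_0}(W)$, so censoring cannot change $r$. Yet the loss $d$ is well suited to dropping this condition, since it discounts covariate values that yield few failures. This raises our question. *Under arbitrary censoring, does $C_\Delta$ still describe the difficulty of the problem, or does the unknown baseline hazard have a cost of its own?*

Two lines of earlier work are relevant. For finitely many covariates, Efron (1977) and Oakes (1977) expressed the information lost by partial likelihood through the drift of the mean covariate in the risk set. Gill (1980) studied the efficiency of rank tests under unequal censoring. We know of no earlier bound on this loss that is uniform in both the censoring scheme and the dimension. In the functional setting, Cai and Yuan (2012) found the optimal rate for the linear model, and Hao et al. (2021) developed inference for the Cox model. The closest recent result is due to Underwood et al. (2025), who give rate-optimal nonasymptotic bounds for penalized partial likelihood with a general kernel. Their upper bound requires a positive lower bound on the conditional probability of remaining at risk to the end of the study. Their lower bound again fixes the baseline hazard.

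This paper gives three results. The first is a sharp determinant inequality that limits the information lost by partial likelihood in all directions together. The second is the minimax rate under arbitrary censoring, in which the unknown baseline contributes an explicit additive term. The third is that penalized partial likelihood does not attain this rate. The estimator that does attain it first recovers the shape of the baseline hazard, without estimating $\alpha_0$.

Section 2 states the results, and Section 3 constructs the estimator. Section 4 gives examples that can be computed exactly. The theorems are proved in Section 5 and the lemmas in the Appendix.

## 2. Main Results

Give $\mathbb R^p\times\mathcal H(K)$ the norm $\|\alpha\|^2=|\theta|^2+\|\beta\|_K^2$. Put $V=(Z,L_KX)$, where $L_K$ is the integral operator of $K$. Then $\eta_\alpha(W)=\langle\alpha,V\rangle$. Write
$$\rho=e^{\eta_{\alpha_0}(W)},\qquad H_0(t)=\int_0^th_0(s)\,ds,\qquad \pi=\mathbb P(\Delta=1).$$
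We use two assumptions.

**(A1)** $T^u$ and $T^c$ are conditionally independent given $W$, $T^c$ is finite, $H_0(t)<\infty$ for finite $t$, and $\pi>0$.

**(A2)** $\|V\|\le1$ almost surely, and $\|\alpha_0\|\le R$ for a known $R\ge1$.

The bound on $V$ holds after rescaling whenever $Z$ and $\|X\|_2$ are bounded. The censoring law may have atoms and may depend on $W$ in any way.

Let $\tau=\operatorname{ess\,sup}T^c\in(0,\infty]$ be the end of the study. Define the *observed share*
$$\omega=\mathbb P(\Delta=1\mid T^u\le\tau),$$
reading $T^u\le\infty$ as $T^u<\infty$. Always $\omega\ge\pi$. A rare disease with a common follow-up time has small $\pi$ but $\omega=1$.

For a function $g=g(W)\in\mathbb R^k$ with $\mathbb E\Delta|g|^2<\infty$, let
$$D=\mathbb E\big[\Delta\{g-\mathbb E(g\mid\Delta=1)\}^{\otimes2}\big],\qquad I=\mathbb E\big[\Delta\{g-\mathbb E(g\mid T,\Delta=1)\}^{\otimes2}\big].$$
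These are the information matrices for the coefficient of $g$ when $h_0$ is known up to scale and when it is unspecified, respectively. The matrix $D$ is also the quadratic form of the loss $d^2$. Let $\rho_*=\operatorname{ess\,inf}\rho$ and $F_*(t)=\int_0^te^{-\rho_*H_0}\,dH_0$.

**Theorem 2.1.** *Assume (A1) and $\mathbb E\rho<\infty$. For every $k$ and every such $g$,*
$$\det I\ \ge\ \omega_*\det D,\qquad\text{where}\quad \omega_*=\frac{\pi}{F_*(\tau)\,\mathbb E\rho}\ \ge\ \frac{\rho_*}{\mathbb E\rho}\,\omega .$$
*If $\alpha_0=0$, then $\omega_*=\omega$. Suppose in addition that $T^c$ is a function of $W$ with support $c_0<\dots<c_k$, that $H_0(c_0)>0$, and that $g=(1\{T^c=c_j\})_{j=1}^k$. Then $\det I=\omega\det D$.*

In particular, the Pitman efficiency of the log-rank test relative to the score test in the exponential model is never below $\omega$. Section 4 shows that $\omega_*$ is also sharp when $\alpha_0\ne0$. Through the matrix-tree theorem, the equality case is equivalent to the weighted spanning tree formula for Ferrers graphs of Ehrenborg and van Willigenburg (2004, Theorem 2.1). Our proof does not use that formula.

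Suppose that $D$ is nonsingular and $\omega_*>0$. The eigenvalues $\epsilon_j$ of $D^{-1}I$ then lie in $(0,1]$ and have product at least $\omega_*$. Hence
$$\sum_j(1-\epsilon_j)\le\log(1/\omega_*),\qquad \operatorname{tr}(I^{-1}D)\le k+\omega_*^{-1}-1 .$$
So the unknown baseline adds no more asymptotic variance than $\omega_*^{-1}-1$ extra parameters would, whatever the dimension. The next theorem shows that such an additive cost can be achieved in the functional model at finite sample sizes.

Let $\bar V=\mathbb E(V\mid\Delta=1)$ and $\Sigma=\mathbb E[\Delta(V-\bar V)^{\otimes2}]$. Let $s_1\ge s_2\ge\cdots$ be the eigenvalues of $\Sigma$. When $p=0$ these are the eigenvalues of $K^{1/2}C_\Delta K^{1/2}$, and scalar covariates shift the index by at most $p$. Put $\mathcal N(\lambda)=\sum_ks_k/(s_k+\lambda)$.

**Theorem 2.2.** *Assume (A1) and (A2), and let $\tilde\alpha$ be the estimator of Section 3, which uses only the data, $K$ and $R$. There is a constant $C$, depending only on $R$, such that for all $n\ge600$, $\lambda>0$ and $A\ge1$,*
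$$\mathbb P\Big\{d^2(\tilde\alpha,\alpha_0)>A^2\Big(\lambda+\frac{\mathcal N(\lambda)+\log^2n+\omega^{-1}}{n}\Big)\Big\}\le\frac CA .$$

For a fixed law with $s_k\asymp k^{-2r}$ and $r>1/2$, this gives the rate $n^{-r/(2r+1)}$ with no positivity condition. Lemma 4 shows that the rate is optimal for each such design. Censoring can now change $r$, as Section 4 illustrates.

To determine the cost of the baseline, we let $\pi$ and $\omega$ vary with $n$. For $0<q\le w\le1/2$, let $\mathcal P_r(q,w)$ be the set of models that satisfy (A1), (A2) and
$$q/8\le\pi\le8q,\qquad\omega\ge w/8,\qquad s_k\le qk^{-2r}\quad(k\ge1).$$
The expected number of observed failures is of order $N=nq$. Set
$$\varphi_n^2=q\Big[N^{-\frac{2r}{2r+1}}+\min\Big\{1,\frac1{Nw}\Big\}\Big].\tag{2.1}$$

**Theorem 2.3.** *Let $r>1/2$, $n\ge600$ and $N\ge(\log n)^{4r+2}$. There are constants $c,C>0$, depending only on $r$ and $R$, such that for all $A\ge1$,*
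$$\sup_{\mathcal P_r(q,w)}\mathbb P\{d(\tilde\alpha,\alpha_0)>A\varphi_n\}\le\frac CA,\qquad \inf_{\hat\alpha}\sup_{\mathcal P_r(q,w)}\mathbb P\{d(\hat\alpha,\alpha_0)\ge c\varphi_n\}\ge\frac14 .$$
*The lower bound holds even if the law of $(W,T^c)$ is known. If $h_0$ is known instead, the minimax rate is given by (2.1) without its second term.*

Thus the unknown baseline leaves the rate unchanged exactly when $w\gtrsim N^{-1/(2r+1)}$. The error per failure, $d^2/q$, can be made uniformly small exactly when $Nw\to\infty$.

The choice $w=q$ places no restriction on $\omega$. In that case uniform consistency requires the number of failures to grow faster than $\sqrt n$. Taking $q=w=n^{-1/2}$ shows that no rate for $d$ faster than $n^{-1/4}$ holds uniformly over censoring schemes, however large $r$ is.

Finally, consider the estimator of Qu, Wang and Wang (2016),
$$\hat\alpha_\lambda\in\arg\min_\alpha\{l_n(\alpha)+\lambda J(\beta)\},\qquad l_n(\alpha)=-\frac1n\sum_i\Delta_i\Big\{\eta_\alpha(W_i)-\log\sum_{T_j\ge T_i}e^{\eta_\alpha(W_j)}\Big\}.$$
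Here $J(\beta)$ is the squared distance in $\mathcal H(K)$ from $\beta$ to a fixed finite-dimensional null space.

**Theorem 2.4.** *Let $r\ge1$, $q\le w\to0$ and $Nw^{2r}\to\infty$. There are $c>0$ and a sequence of models in $\mathcal P_r(q,w)$ under which, with probability tending to one, every minimizer $\hat\alpha_\lambda$ for every $\lambda\ge0$ satisfies*
$$d^2(\hat\alpha_\lambda,\alpha_0)\ge c\,q\,w^{-\frac1{2r+1}}N^{-\frac{2r}{2r+1}}.$$

This bound exceeds $\varphi_n^2$ by a factor of order $\min\{w^{-1},Nw^{2r}\}^{1/(2r+1)}$, which diverges. For $q=w=n^{-1/(2r+2)}$ the factor is $N^{1/(2r+1)^2}$, although $\tilde\alpha$ still attains the known-baseline rate there. The conclusion covers cross-validation and even an oracle choice of $\lambda$.

The reason is that one contrast carries only a fraction $w$ of the information that its weight in the loss suggests. A penalty large enough to control the other directions biases this contrast. Rice (1986) found a related conflict for partial splines.

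## 3. Computation of the Estimator

Let $Y(t)=1\{T\ge t\}$, $y(t)=\mathbb EY(t)$ and $S(t)=\mathbb E\{Y(t)\rho\}$. We estimate $S$ up to a constant factor, recover $H_0$ from it, and then fit the full likelihood. Split the sample into five blocks of size $m=\lfloor n/5\rfloor$, with empirical measures $\mathbb P_1,\dots,\mathbb P_5$.

### 3.1. A dyadic grid

Let $L$ be the largest integer with $2^{-L}\ge12(\log m)/m$, and put
$$t_k=\max\{t:\mathbb P_1Y(t)\ge2^{-k}\},\qquad1\le k\le L.$$
For $t\le t_L$, let $k(t)=\min\{k:t\le t_k\}$ and $\tilde y(t)=2^{-k(t)}$. Let $\hat t$ be a median of the uncensored times in block 1, or $0$ if there are none. Set $k_*=k(\hat t\wedge t_L)$.

With high probability, $\psi(t)=\log\{S(t)/\tilde y(t)\}$ is bounded in absolute value by $R'=R+2$ on $[0,t_L]$.

### 3.2. Balancing the risk sets

Let $\Phi$ be the feature map of the kernel $\exp\langle v,v'\rangle$. The relative risk is linear in this feature:
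$$\rho=\langle\Phi(\alpha_0),\Phi(V)\rangle,\qquad\|\Phi(\alpha_0)\|^2\le e^{R^2},\qquad\|\Phi(V)\|^2\le e.$$
For $s\le t$, let the weights $a_i(s,t)$, indexed by block 3, minimize
$$\Big\|\frac1m\sum_ia_iY_i(s)\Phi(V_i)-\mathbb P_2\{Y(t)\Phi(V)\}\Big\|^2+\frac1{m^2}\sum_ia_i^2 .\tag{3.1}$$
This requires solving one linear system in the Gram matrix. The weighted risk set at time $s$ then has nearly the same total risk as the risk set at time $t$, whatever the value of $\alpha_0$. Hence, for $u\le t$, the statistic
$$\hat A(u,t)=\frac1m\sum_{i\in\text{block }3}\Delta_i1\{T_i\le u\}\,a_i(T_i,t)$$
estimates $H_0(u)S(t)$.

We estimate $\psi(t)-\psi(u)$ by
$$\hat\chi(u,t)=\log\frac{\hat A(u,t)\,\tilde y(u)}{\hat A(u,u)\,\tilde y(t)},$$
truncated to $[-2R',2R']$. We set $\hat\chi(u,t)=0$ unless both values of $\hat A$ are positive. These increments are chained outward from $k_*$:
$$\hat\psi_{k_*}=0,\qquad\hat\psi_{k+1}-\hat\psi_k=\hat\chi(t_k,t_{k+1})\quad(1\le k<L).$$
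For $t\le t_L$, let $\hat\psi(t)$ be $\hat\psi_{k(t)}-\hat\chi(t,t_{k(t)})$ truncated to $[-2R',2R']$. Put $\hat S(t)=\tilde y(t)e^{\hat\psi(t)}$.

Criterion (3.1) is a form of kernel mean matching (Huang et al., 2007). Bounding it by its value at oracle weights is a standard device for balancing estimators (Hirshberg and Wager, 2021). Linearizing a link function by a power series kernel appears in Shalev-Shwartz, Shamir and Sridharan (2011). What is particular to right censoring is that the risk sets are nested, so bounded oracle weights always exist.

### 3.3. The final fit

In the manner of Breslow (1974), set
$$\hat H(t)=\mathbb P_4\big[\Delta1\{T\le t\wedge t_L\}/\hat S(T)\big].$$
Then define
$$(\tilde c,\tilde\alpha)\in\arg\min_{|c|\le R',\ \|\alpha\|\le R}\ \mathbb P_5\big[e^{c+\eta_\alpha(W)}\hat H(T)-\Delta\{c+\eta_\alpha(W)\}\big].\tag{3.2}$$
A minimizer lies in the span of the $V_i$ of block 5, so (3.2) is a finite-dimensional convex program. The construction is designed for rates. Its constants grow quickly with $R$, and we have not studied it by simulation.

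### 3.4. Convergence of the ACE algorithm

Qu, Wang and Wang (2016) compute the information bound for $\theta$ by the alternating conditional expectations algorithm of Breiman and Friedman (1985). It projects alternately on functions of $T$ and on linear functionals of $X$, given $\Delta=1$.

Theorem 2.1 with $k=1$ says that the maximal correlation of $T$ and $W$ given $\Delta=1$ is at most $(1-\omega_*)^{1/2}$. Each full cycle of the population algorithm therefore multiplies the $L_2$ error of the centered fitted values by at most $1-\omega_*$. No density or positivity condition is needed.

## 4. Examples

**Two cohorts.** Take $h_0=1$. A fraction $w$ of the subjects have $G=1$ and are followed until $\tau$. The rest have $G=0$ and are followed until $c<\tau$. Let $g=G$. At the null,
$$I=w(1-w)(1-e^{-c}),\qquad D=w(1-w)(1-e^{-c})(1-e^{-\tau})/\pi,$$
so $I/D=\omega$.

Now give cohort 1 the relative risk $\rho_*$ and cohort 0 a relative risk $\rho^*\ge\rho_*$. As $c\to0$, we have $D\sim c(1-w)\rho^*$ and $I\sim c(1-w)\rho^*w\rho_*/\mathbb E\rho$. Both $I/D$ and $\omega_*$ tend to $w\rho_*/\mathbb E\rho$. So Theorem 2.1 is sharp away from the null.

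**Exponential follow-up.** Let $\alpha_0=0$ and $h_0=1$, and let $T^c$ be a standard exponential function of $W$. Then $\omega=1/2$. Given $\Delta=1$, the pair $(1-e^{-T},e^{-T^c})$ is uniform on a triangle, and its canonical correlations are $1/(j+1)$ for $j\ge1$. For $g=(e^{-jT^c})_{j=1}^k$,
$$\frac{\det I}{\det D}=\prod_{j=1}^k\Big\{1-\frac1{(j+1)^2}\Big\}=\frac{k+2}{2k+2},$$
which decreases to $\omega$.

**Censoring that changes the exponent.** Let $e_k=L_Kx_k$ be orthonormal in $\mathcal H(K)$. Let $V=\pm e_k$ with probabilities proportional to $k^{-2r_0}$, where $r_0>1/2$, and let $T^c=k^{-2b}$ on that event, where $b\ge0$. With $h_0=1$ we get $s_k\asymp k^{-2(r_0+b)}$. The exponent is $r_0+b$, whereas it is $r_0$ without censoring.

## 5. Proofs of Theorems

Constants $c,C>0$ depend only on $R$, and in Sections 5.3 and 5.4 also on $r$. Write
$$F(t)=\mathbb P(T\le t,\Delta=1),\qquad\bar H(t)=H_0(t)\wedge1,\qquad\|g\|_\Delta^2=\mathbb E\Delta g^2.$$
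The operator $P$ integrates over a fresh observation, with all estimated quantities held fixed.

The process $\mathcal M(t)=\Delta1\{T\le t\}-\rho H_0(T\wedge t)$ is a martingale given $W$. Hence
$$\mathbb E\{\Delta u(T,W)\}=\mathbb E\Big\{\rho\int_0^Tu(t,W)\,dH_0(t)\Big\},\tag{5.1}$$
and in particular $dF=S\,dH_0$. Also $\mathbb E\{\mathcal M(\infty)^2\mid W\}=\mathbb E\{\rho H_0(T)\mid W\}=\mathbb P(\Delta=1\mid W)$. Under (A2) this gives
$$\mathbb E\{H_0(T)+H_0(T)^2\mid W\}\le C\,\mathbb P(\Delta=1\mid W).\tag{5.2}$$
Suppose two models $P'$ and $P''$ share the law of $(W,T^c)$, and the log ratio $u(t,W)$ of their hazards satisfies $|u|\le2$. Then (5.1) gives
$$\mathrm{KL}(P',P'')=P'\{\Delta(e^{-u}-1+u)\}\le2P'\{\Delta u^2(T,W)\}.\tag{5.3}$$

### 5.1. Proof of Theorem 2.1

We have $\mathbb P(T^u\le\tau)\ge\rho_*F_*(\tau)$, with equality when $\alpha_0=0$. This gives the stated relations between $\omega_*$ and $\omega$.

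Let
$$f(t\mid W)=h_0(t)\,\rho\, e^{-\rho H_0(t)}\,\mathbb P(T^c\ge t\mid W),\qquad F(t\mid W)=\int_0^tf(s\mid W)\,ds.$$
Put $f(t)=\mathbb Ef(t\mid W)$ and $f_*=h_0e^{-\rho_*H_0}$. The function $f(t\mid W)$ is $f_*(t)$ times a factor that is nonincreasing in $t$ and at most $\rho$. Therefore
$$F_*(t)f(t\mid W)\le f_*(t)F(t\mid W),\qquad F(t)\le F_*(t)\,\mathbb E\rho.\tag{5.4}$$

For $t$ with $F(t)>0$, define
$$b(t)=\mathbb E(g\mid T=t,\Delta=1),\qquad\mu(t)=\mathbb E(g\mid T\le t,\Delta=1),$$
$$B(t)=\int_0^t\{b(s)-\mu(t)\}^{\otimes2}f(s)\,ds.$$
Let $D(t)$ and $I(t)$ be defined like $D$ and $I$, with $\Delta1\{T\le t\}$ in place of $\Delta$. Then $D(t)=I(t)+B(t)$ and $I(t)\preceq I$. For $\epsilon>0$, put
$$\Gamma(t)=I+B(t)+\epsilon\,\mathrm{Id}\ \succeq\ D(t).$$
Since $B(t)=\int_0^tb^{\otimes2}f\,ds-F\mu^{\otimes2}$ and $d(F\mu)/dt=fb$, we have $d\Gamma/dt=f\,(b-\mu)^{\otimes2}$ almost everywhere.

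Fix $t$ with $f(t)>0$. Compare the law of $W$ given an observed failure at $t$ with its law given an observed failure by $t$. The first has density
$$\Lambda=\frac{f(t\mid W)F(t)}{F(t\mid W)f(t)}$$
with respect to the second. By (5.4), $\Lambda\le\ell:=f_*F/(F_*f)$. Under the second law $\Lambda$ has mean one, so its variance is at most $\ell-1$. For $x\in\mathbb R^k$, the Cauchy–Schwarz inequality gives
$$\{x'(b-\mu)\}^2\le(\ell-1)\,\frac{x'D(t)x}{F}\le(\ell-1)\,\frac{x'\Gamma x}{F}.\tag{5.5}$$
Taking $x=\Gamma^{-1}(b-\mu)$ yields
$$\frac d{dt}\log\det\Gamma=f\,(b-\mu)'\Gamma^{-1}(b-\mu)\le\frac{f_*}{F_*}-\frac fF.\tag{5.6}$$
Where $f=0$ the derivative vanishes, so the same bound holds.

Integrate (5.6) from a point $t_0$ with $F(t_0)>0$ to $\tau$, and use (5.4):
$$\frac{\det(D+\epsilon\,\mathrm{Id})}{\det\Gamma(t_0)}\le\frac{F_*(\tau)}{\pi}\cdot\frac{F(t_0)}{F_*(t_0)}\le\frac1{\omega_*}.$$
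Let $F(t_0)\downarrow0$, so that $B(t_0)\to0$. Letting $\epsilon\downarrow0$ proves the inequality.

In the equality case $I$ is nonsingular, so we may take $\epsilon=0$. On $[0,c_0]$ we have $F=F_*$ and $B=0$. For $t>c_0$ we have $\Lambda=\ell\,1\{T^c\ge t\}$, whose variance is exactly $\ell-1$. Moreover, $\Lambda=x'g$ for some $x$, and $\Lambda$ is constant on every risk set after $t$. Hence $x'Ix=x'I(t)x$, and both inequalities in (5.5) are equalities for this $x$. Thus (5.6) is an equality, and integrating it from $c_0$ gives $\det I=\omega\det D$. ∎

### 5.2. Proof of Theorem 2.2

Put
$$\varepsilon_n^2=\lambda+\{\mathcal N(\lambda)+\log^2n+\omega^{-1}\}/n,\qquad\delta=A\varepsilon_n.$$
We may assume that $A$ exceeds a large constant. Since $d^2(\tilde\alpha,\alpha_0)\le4R^2\pi$ always, we may also assume $\delta^2<4R^2\pi$. Then $\pi>8\cdot2^{-L}$ and $n\pi\ge cA^2$. The event $\mathcal E$ of Lemma 1 therefore fails with probability at most $C/A^2$. We condition on block 1 and work on $\mathcal E$.

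*Error in the baseline.* Let $c_0=-\psi(t_{k_*})$ and $\xi(t)=\psi(t)+c_0-\hat\psi(t)$. Then $|c_0|\le R'$, $|\xi|\le4R'$ and $S/\hat S=e^{\xi-c_0}$. Given blocks 1 to 3, the estimator $\hat H(t)$ has mean
$$H^\circ(t)=e^{-c_0}\int_0^{t\wedge t_L}e^{\xi}\,dH_0\le CH_0(t),$$
and its variance is at most
$$\frac1m\int_0^{t\wedge t_L}\frac{S}{\hat S^2}\,dH_0\le\frac{CH_0(t)}{m\,y(t\wedge t_L)}\le CH_0(t).\tag{5.7}$$
With the convention $0/0=0$, define
$$U^2=\int_0^{t_L}\xi^2\,dF+P(T>t_L)+P\Big[\frac{(\hat H-H^\circ)^2(T)}{H_0(T)}\Big].$$
Lemma 3 bounds the expectation of the first term. By Lemma 1 and (5.7), the other two terms have expectation at most $C(\log n)/n$. Hence $\mathbb EU^2\le C\varepsilon_n^2$.

*Curvature.* Index the constraint set of (3.2) by $g=c-c_0+\eta_{\alpha-\alpha_0}$. These functions form a uniformly bounded convex class $\mathcal G$ that contains $0$. The criterion minus its value at $g=0$ is $\mathbb P_5f_g$, where
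$$f_g=e^{c_0}\rho\,(e^g-1)\hat H(T)-\Delta g.$$
By (5.1),
$$\begin{aligned}Pf_g={}&P\{\Delta(e^g-1-g)\}+P\big[\Delta(e^g-1)\{e^{\xi(T)}1(T\le t_L)-1\}\big]\\&+e^{c_0}P\big\{\rho\,(e^g-1)(\hat H-H^\circ)(T)\big\}.\end{aligned}$$
Apply the Cauchy–Schwarz inequality to the last two terms, using $P\{\rho H_0(T)g^2\}=\|g\|_\Delta^2$. This gives
$$Pf_g\ge c\|g\|_\Delta^2-C\|g\|_\Delta U.\tag{5.8}$$

*Fluctuation.* We use the usual localization for kernel classes (Mendelson, 2002). Let
$$\Omega=\sup\{|(\mathbb P_5-P)f_g|:g\in\mathcal G,\ \|g\|_\Delta\le\delta\},\qquad\Psi=\big(\pi^{-1/2},(\Sigma+\lambda)^{-1/2}(V-\bar V)\big).$$
Then $P\{\Delta\|\Psi\|^2\}=1+\mathcal N(\lambda)$.

Each $g$ in the supremum can be written as $c'+\langle\gamma,V-\bar V\rangle$, with $\|\gamma\|\le2R$ and $\pi c'^2+\langle\gamma,\Sigma\gamma\rangle\le\delta^2$. Hence $g=\langle x,\Psi\rangle$ with $\|x\|^2\le\delta^2+4R^2\lambda\le C\delta^2$.

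As a function of the value $g(W)$, the loss $f_g$ vanishes at zero and is Lipschitz with constant $C\{\hat H(T)+\Delta\}$. Symmetrization and the contraction principle (Ledoux and Talagrand, 1991, Theorem 4.12) give
$$\mathbb E(\Omega\mid\text{blocks 1 to 4})\le C\delta m^{-1/2}\Big(P\big[\{\hat H(T)^2+\Delta\}\|\Psi\|^2\big]\Big)^{1/2}.$$
By (5.7), $\mathbb E\hat H(t)^2\le C\{H_0(t)+H_0(t)^2\}$. Jensen's inequality and (5.2) now yield
$$\mathbb E\Omega\le C\delta\{(1+\mathcal N(\lambda))/n\}^{1/2}\le C\delta\varepsilon_n.$$

*Conclusion.* Let $\tilde g$ correspond to the minimizer, so that $d(\tilde\alpha,\alpha_0)\le\|\tilde g\|_\Delta$. Suppose $\|\tilde g\|_\Delta>\delta$. By convexity, $g=\delta\tilde g/\|\tilde g\|_\Delta$ lies in $\mathcal G$ and satisfies $\mathbb P_5f_g\le0$. Then (5.8) gives $c\delta^2\le C\delta U+\Omega$. By Markov's inequality, this has probability at most $C\varepsilon_n/\delta=C/A$. ∎

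### 5.3. Proof of Theorem 2.3

*Upper bounds.* Take $\lambda=qN^{-2r/(2r+1)}$. Then $\mathcal N(\lambda)+\log^2n\le CN^{1/(2r+1)}$ and $1/(n\omega)\le8q/(Nw)$. Combine Theorem 2.2 with the trivial bound $d^2\le4R^2\pi$.

If $h_0$ is known, use $H_0$ in place of $\hat H$ in (3.2). The argument of Section 5.2 then applies with $c_0=0$ and $U=0$, and gives the squared rate $\lambda+\{1+\mathcal N(\lambda)\}/n$.

*A family of designs.* The range of $L_K$ is infinite-dimensional. We can therefore choose orthonormal elements $e_0,e_1,\dots$ of $\mathcal H(K)$ in this range that are orthogonal to the null space of $J$.

Fix $M\ge1$ and $\sigma\in[0,1/2]$, and put $\nu=(M+1)^{-r}/3$. Let $G$ be Bernoulli$(w)$. Let $\zeta$ be independent of $G$ and uniform on $\{\pm e_1,\dots,\pm e_M\}$. Take $Z=0$, and choose $X$ and $T^c$ so that
$$V=\sigma Ge_0+\nu\sqrt M\,\zeta,\qquad T^c=\begin{cases}q,&G=0,\\ \tau=q/w,&G=1.\end{cases}\tag{5.9}$$

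Suppose $\|\alpha_0\|\le1$ and $1/2\le h_0\le1$. Since $\|V\|^2\le13/36$, we have $1/2\le\rho\le2$. Hence
$$T^c/5\le\mathbb P(\Delta=1\mid W,T^c)\le2T^c.$$
Since $3q/2\le\mathbb ET^c\le2q$, it follows that $0.3q\le\pi\le4q$ and $\omega\ge\pi/(2\tau)\ge w/8$.

Also $\Sigma\preceq2\mathbb E(T^cV^{\otimes2})$. This operator is diagonal, with entry at most $q$ on $e_0$ and at most $q(M+1)^{-2r}$ on each of $e_1,\dots,e_M$. So the model belongs to $\mathcal P_r(q,w)$.

Write $\gamma=\alpha-\alpha_0$ and $\gamma_k=\langle\gamma,e_k\rangle$. The same bounds give
$$d^2(\alpha,\alpha_0)\ge\frac15\min_c\mathbb E\{T^c(\eta_\gamma-c)^2\}\ge\frac q{15}\|\gamma\|_*^2,\qquad\|\gamma\|_*^2:=\sigma^2\gamma_0^2+\nu^2\sum_{k=1}^M\gamma_k^2.\tag{5.10}$$

*First term of the lower bound.* Take $\sigma=0$, $h_0=1$ and $M=\lceil N^{1/(2r+1)}\rceil\ge16$. At $\alpha_0=0$ we have $\bar V=0$ and $s_M\ge q\nu^2/15$. Lemma 4 gives the squared rate $qN^{-2r/(2r+1)}$, with the baseline fixed at $1$.

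*Second term.* Take $\sigma=1/2$, $M=1$ and $\vartheta=\min\{1,(Nw)^{-1/2}\}$. Let $P'$ have $\alpha_0=0$ and $h_0=1$. Let $P''$ have $\alpha_0=\vartheta e_0$, with $h_0=1$ on $[0,q]$ and $h_0=e^{-\vartheta/2}$ afterwards.

For subjects under observation, the two hazards differ only when $G=1$ and $t\le q$. By (5.3),
$$n\,\mathrm{KL}(P',P'')\le2nwq(\vartheta/2)^2\le1/2.$$
By Pinsker's inequality, every test between the two models has an error probability of at least $1/4$ under one of them. The parameters are $\vartheta/2$ apart in $\|\cdot\|_*$, so (5.10) gives the squared rate $q\vartheta^2$.

The larger of the two lower bounds is of order $\varphi_n^2$. In each construction the law of $(W,T^c)$ is fixed. ∎

### 5.4. Proof of Theorem 2.4

Use (5.9) with $\alpha_0=e_0$, $h_0=1$, $M=\lceil(N/w)^{1/(2r+1)}\rceil$ and $\sigma=\nu/\sqrt w$. The assumptions give
$$\sigma^2\asymp M/N,\qquad N\nu^2\asymp Mw\to\infty,\qquad M^2/N\le C/(Mw)\to0.\tag{5.11}$$
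The last relation uses $r\ge1$. In particular, $\sigma\sqrt M\to0$. By (5.10), it suffices to find $\kappa>0$ such that, with probability tending to one, no minimizer satisfies $\|\hat\alpha_\lambda-\alpha_0\|_*\le\kappa\sigma$.

Let $n_0=n$ and $n_1=nw\ge N$. By Chebyshev's inequality, a union bound and (5.11), the following hold with probability tending to one:

- Each cell $\{G=j,\ \zeta=\pm e_k\}$ contains at most $2n_j/M$ subjects.
- At least $n_j/10$ members of cohort $j$ are censored.
- There are at most $5N$ failures, and at least $N/2$ of them occur in $[0,q]$.

Write $\partial_0$ for the derivative along $e_0$, and $\nabla_\perp$ for the gradient along $e_1,\dots,e_M$.

*Change of the score near the truth.* Let $\|\gamma\|_*\le\kappa\sigma$ with $\kappa\le1/2$. Then $|\eta_\gamma|\le\sigma\sqrt M\le1$ for large $n$. Fix $\alpha$ on the segment from $\alpha_0$ to $\alpha_0+\gamma$. Let $E_i$ and $\mathrm{Cov}_i$ refer to the risk set at a failure time $T_i$, weighted by $e^{\eta_\alpha}$. Then
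$$\nabla^2l_n(\alpha)[u,\gamma]=\frac1n\sum_i\Delta_i\,\mathrm{Cov}_i(\eta_u,\eta_\gamma).$$
Within a cohort that is still under observation, each cell has conditional weight at most $C/M$. Hence $E_i(\eta_u^2\mid G=j)\le C\|u\|_*^2$ for all $u$.

Moreover, $E_iG\le Cw$ if $T_i\le q$, and $E_iG=1$ otherwise. The covariance $\mathrm{Cov}_i(G,\eta_\gamma)$ equals $E_iG\,(1-E_iG)$ times the difference between the two cohort means of $\eta_\gamma$. Its absolute value is therefore at most $Cw\|\gamma\|_*$. Integrating along the segment gives
$$|\nabla_\perp l_n(\alpha_0+\gamma)-\nabla_\perp l_n(\alpha_0)|\le C\kappa q\nu\sigma,\tag{5.12}$$
$$|\partial_0l_n(\alpha_0+\gamma)-\partial_0l_n(\alpha_0)|\le C\kappa qw\sigma^2=C\kappa q\nu^2.\tag{5.13}$$

*The score at the truth.* The variable $\partial_0l_n(\alpha_0)$ is the terminal value of a martingale. Its predictable variation is at most $\sigma^2n^{-2}\int_0^q\sum_iY_i(t)\rho_iG_i\,dt$. Its variance is therefore at most $2\sigma^2wq/n=2q^2\nu^2/N$. By (5.11), with probability tending to one,
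$$|\partial_0l_n(\alpha_0)|\le q\nu^2.\tag{5.14}$$

Next,
$$\nabla_\perp l_n(\alpha_0)=-\frac{\nu\sqrt M}{n}\sum_i\hat\epsilon_i\zeta_i,\qquad\hat\epsilon_i=\Delta_i-\rho_i\sum_{T_j\le T_i}\frac{\Delta_j}{\sum_lY_l(T_j)\rho_l}.$$
Since $\rho=e^{\sigma G}$, the residuals $\hat\epsilon_i$ are independent of the $\zeta_i$. Each failure in $[0,q]$ has $\hat\epsilon_i\ge1-100q\ge1/2$ for large $n$. Thus $Q:=\sum_i\hat\epsilon_i^2\ge N/8$.

Given the residuals, $|\sum_i\hat\epsilon_i\zeta_i|^2$ has mean $Q$ and variance at most $2Q^2/M$. Since $M\to\infty$, with probability tending to one,
$$|\nabla_\perp l_n(\alpha_0)|\ge\frac{\nu\sqrt{MN}}{4n}\ge cq\nu\sigma.\tag{5.15}$$

*No value of $\lambda$ is possible.* Suppose $\hat\alpha_\lambda=\alpha_0+\gamma$ with $\|\gamma\|_*\le\kappa\sigma$, and write $\gamma_\perp=(\gamma_1,\dots,\gamma_M)$. Stationarity gives
$$2\lambda\gamma_\perp=-\nabla_\perp l_n(\hat\alpha_\lambda),\qquad2\lambda(1+\gamma_0)=-\partial_0l_n(\hat\alpha_\lambda).$$
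Since $|\gamma_\perp|\le\kappa\sigma/\nu$, the first equation, (5.12) and (5.15) give $2\lambda\ge(c/\kappa-C)q\nu^2$. Since $|\gamma_0|\le1/2$, the second equation, (5.13) and (5.14) give $\lambda\le(1+C\kappa)q\nu^2$. These bounds are incompatible for a small enough constant $\kappa$. None of the events used depends on $\lambda$. ∎

## 6. Appendix: Proofs of Lemmas

Lemmas 1 to 3 assume (A1) and (A2).

**Lemma 1.** *Suppose $\pi>8\cdot2^{-L}$. There is an event $\mathcal E$, determined by block 1, with $\mathbb P(\mathcal E^c)\le C/(n\pi)$, on which the following hold.*

*(i) $y(t_k)\ge2^{-k-1}$ and $P(T>t_k)\le2^{-k+1}$ for all $k\le L$.*

*(ii) On $[0,t_L]$ we have $1/2\le y/\tilde y\le4$ and $|\psi|\le R'$. Also $P\{1/y(T\wedge t_L)\}\le8L+4$.*

*(iii) $2^{k_*}\le C/\omega$ and $\bar H(\tau)/\bar H(t_{k_*})\le C/\omega$.*

*Proof.* The half-line $\{t:y(t)<2^{-k-1}\}$ has probability at most $2^{-k-1}$ under the law of $T$. If it contains $t_k$, its empirical probability is at least $2^{-k}$.

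Next let $u=\min\{t\ge0:P(T>t)\le2^{-k+1}\}$, so that $y(u)\ge2^{-k+1}$. If $t_k<u$, then $\mathbb P_1Y(u)<2^{-k}$.

By Chernoff's bounds, each of these two events has probability at most $\exp(-m2^{-k}/6)\le m^{-2}$. So (i) fails with probability at most $2L/m^2$. Part (ii) follows from (i) by considering each set $\{k(t)=k\}$ separately.

Now choose $u$ with $F(u)=\pi/4$. If $F(\hat t)<\pi/4$, then the sum over block 1 of $\Delta_i(1\{T_i\le u\}-1\{T_i>u\})$ is nonnegative. This sum has mean $-m\pi/2$ and variance at most $m\pi$. The upper quartile is treated in the same way. Hence $\pi/4\le F(\hat t)\le3\pi/4$, except with probability $8/(m\pi)$.

By (i), $F(t_L)>3\pi/4$, so $\hat t\le t_L$. Consequently $F(t_{k_*})\ge\pi/4$, and $F(t_{k_*-1})\le3\pi/4$ if $k_*>1$.

Since $dF=S\,dH_0$ and $F(t)-F(s)\le P(T>s)$, we have
$$F(t)-F(s)\le e^RP(T>s)\,\bar H(t),\qquad0\le s\le t.\tag{6.1}$$
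Moreover, $\pi/\omega=\mathbb P(T^u\le\tau)\ge c\bar H(\tau)$. If $k_*>1$, apply (6.1) on $(t_{k_*-1},\tau]$ to get $\pi/4\le C2^{-k_*}\pi/\omega$. Applying it on $(0,t_{k_*}]$ gives $\bar H(t_{k_*})\ge c\pi$. These bounds prove (iii). ∎

**Lemma 2.** *Let $e(u,t)=\hat\chi(u,t)-\{\psi(t)-\psi(u)\}$. Conditionally on block 1 and on $\mathcal E$, for $u\le t\le t_L$,*
$$\mathbb E\,e(u,t)^2\le C\min\Big\{1,\frac1{m\,y(t)\bar H(u)}\Big\}.$$

*Proof.* We have $|e(u,t)|\le4R'$, so we may assume $H_0(u)>0$. For $s\le t$, the risk sets are nested, so $Y_i(t)Y_i(s)=Y_i(t)$. Inserting $a_i=Y_i(t)$ in (3.1) shows that its minimum is, for all $s\le t$ at once, at most
$$\Xi=\|(\mathbb P_3-\mathbb P_2)Y(t)\Phi(V)\|^2+\mathbb P_3Y(t)/m.$$
Here $\mathbb E\Xi\le(2e+1)y(t)/m$.

The comparison weights $Y_i(t)$ depend on the future, but the minimizing weights do not. They depend only on block 2, the covariates and the risk set at $s$. They are therefore predictable for the history of block 3, with blocks 1 and 2 included at time zero.

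Let $\mathcal R(s)$ denote the vector inside the norm in (3.1), evaluated at the minimizer. Then
$$\begin{aligned}\hat A(u,t)-H_0(u)S(t)={}&\frac1m\sum_i\int_0^ua_i(s,t)\,d\mathcal M_i(s)+\int_0^u\langle\Phi(\alpha_0),\mathcal R(s)\rangle\,dH_0(s)\\&+H_0(u)(\mathbb P_2-P)\{Y(t)\rho\}.\end{aligned}$$
The second moments of the three terms are at most
$$e^RH_0(u)\,\mathbb E\Xi,\qquad e^{R^2}H_0(u)^2\,\mathbb E\Xi,\qquad e^{2R}H_0(u)^2y(t)/m.$$
Since $S\ge e^{-R}y$, the relative error of $\hat A(u,t)$ has second moment at most $C/\{m\,y(t)\bar H(u)\}$. The same bound holds for $\hat A(u,u)$, because $y(u)\ge y(t)$.

If both relative errors are at most $1/2$ in absolute value, then $|e(u,t)|$ is at most twice the sum of their absolute values. On the complementary event, use $|e(u,t)|\le4R'$ and Chebyshev's inequality. ∎

**Lemma 3.** *Conditionally on block 1 and on $\mathcal E$,*
$$\mathbb E\int_0^{t_L}\xi^2\,dF\le C(\log^2n+\omega^{-1})/n.$$

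*Proof.* Write $\bar H_k=\bar H(t_k)$. Truncation can only reduce the error, so
$$|\xi(t)|\le|e(t,t_{k(t)})|+\sum_{k<k_*}|e(t_k,t_{k+1})|\,1\{t\le t_k\}+\sum_{k=k_*}^{L-1}|e(t_k,t_{k+1})|\,1\{t>t_k\}.$$
We bound the three terms in $L_2(\mathbb P\otimes F)$ on $[0,t_L]$, using Lemma 2 and Minkowski's inequality.

The first term has squared norm at most $C\int_0^{t_L}\min\{1,(my\bar H)^{-1}\}\,dF$. The region $H_0\le1/m$ contributes at most $C/m$. On the region $1/m<H_0\le1$, use $dF\le Cy\,dH_0$ to get $C(\log m)/m$. The region $H_0>1$ contributes at most $CL/m$ by Lemma 1(ii).

For the second term, (6.1) gives $F(t_k)\le C\bar H_k$. By Lemma 1(iii), its norm is at most
$$C\sum_{k<k_*}(2^k/m)^{1/2}\le C(m\omega)^{-1/2}.$$

For the third term, (6.1) gives $F(t_L)-F(t_k)\le C\sum_{l=1}^{L-k}2^{-k-l}\bar H_{k+l}$. Its norm is therefore at most
$$Cm^{-1/2}\sum_{l\ge1}2^{-l/2}\sum_{k=k_*}^{L-l}(\bar H_{k+l}/\bar H_k)^{1/2}.$$
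For numbers $x_i\ge1$ we have $\sum_i(x_i-1)\le\prod_ix_i$. Apply this within each residue class of $k$ modulo $l$. Each product telescopes, and is at most $C\omega^{-1/2}$ by Lemma 1(iii). The inner sum is thus at most $L+Cl\omega^{-1/2}$. So the third term has norm at most $Cm^{-1/2}(L+\omega^{-1/2})$. Since $L\le C\log n$, the lemma follows. ∎

The last lemma is the standard packing argument, as in Cai and Yuan (2012) and Qu, Wang and Wang (2016). We include it to show that it needs no positivity condition.

**Lemma 4.** *Fix $h_0$ and a law of $(W,T^c)$ with $\|V\|\le1$ such that (A1) holds. Compute $\bar V$, $\Sigma$ and $s_k$ at $\alpha_0=0$. For $M\ge16$,*
$$\inf_{\hat\alpha}\sup\mathbb P\{d^2(\hat\alpha,\alpha_0)\ge c\min(s_M,M/n)\}\ge1/4,$$
*where the supremum is over the hazards $h_0(t)\exp\langle\alpha_0,V-\bar V\rangle$ with $\|\alpha_0\|\le1$.*

*Proof.* We may assume $s_M>0$. Let $v_k$ be the eigenvectors of $\Sigma$. For a small constant $c_1$, put $\delta^2=\min(s_M,c_1M/n)$ and
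$$\alpha_b=\delta M^{-1/2}\sum_{k=1}^Mb_ks_k^{-1/2}v_k,\qquad b\in\{0,1\}^M.$$
Then $\|\alpha_b\|\le1$. By the Varshamov–Gilbert bound (Tsybakov, 2009, Lemma 2.9), at least $2^{M/8}$ of the vectors $b$ have pairwise Hamming distance at least $M/8$. The corresponding $\alpha_b$ have squared distances at least $\delta^2/8$ in the quadratic form of $\Sigma$.

The log hazard ratios against $\alpha_0=0$ are bounded by $2$. Hence $\mathbb P(\Delta=1\mid W)$ changes by a factor in $[e^{-2},e^2]$, and the loss under each $\alpha_b$ is equivalent to the quadratic form of $\Sigma$. By (5.3), the divergence of each $n$-sample law from the one at $\alpha_0=0$ is at most $Cn\delta^2\le Cc_1M$.

By Fano's inequality, every rule for identifying $b$ has maximal error probability at least
$$1-\frac{Cc_1M+\log2}{(M/8)\log2}.$$
This is at least $1/4$ when $c_1$ is small enough. ∎
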